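# Which Explanations of the Optimal Value Make Planning Tractable? A Sharp Threshold for Kernels and a Lower Bound for Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribution-guided actor-critic methods rest on the hope that a value function which is easy to explain is also easy to learn. We test this hope for planning with a generative model, with states on a periodic $d$-dimensional grid and no restriction on the dynamics.

A *kernel explanation* at a state is a nonnegative, translation-invariant, positive definite kernel under which the optimal value is nearly constant, except on a fraction $\eta$ of the kernel's mass. Its *coverage* is its mean. The kernels are unknown, may change from state to state, and may involve every feature.

If every state has such an explanation with coverage at least $c$ and $\eta\le(1-\theta)c/2$, we plan in time polynomial in $d$, $1/c$, $1/\theta$, the bits per feature, the number of actions, the horizon and the inverse accuracy. There is an additional loss proportional to the tolerance of the explanations. The threshold is exact: at $\eta=c/2$, exponentially many simulator calls can be necessary.

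Exact Shapley explanations give no such guarantee. Even if the optimal value is affine on the whole Boolean cube, planning can require $2^{d^{\Omega(1)}}$ calls with polynomial horizon and polynomially many actions. With three actions it has no polynomial-time algorithm unless $\mathsf{NP}=\mathsf{RP}$. Shapley values do help with screening: if each kernel uses few features, they make the number of calls logarithmic in $d$.

## 1 Introduction

Explanations in reinforcement learning (RL) are usually computed after training. Li et al. (2025) propose to use them during training. Their algorithm, RSA2C, computes Shapley attributions of a kernel value critic and turns them into the Mahalanobis weights of the actor's kernel. They report gains on control benchmarks and state a convergence bound. That bound leaves the approximation error as a free term, so it does not show that explanations make any problem easier.

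Two obstacles stand in the way of such a result.

The first is *circularity*. We may hope that the optimal value $V^\star$ has simple explanations, but the algorithm only sees Bellman backups of its current critic, and these can be arbitrarily complicated. A kernel chosen from an inaccurate critic can be the wrong kernel. If refitting multiplies the error by even a small constant, the error grows exponentially over the horizon. Li et al. point out this danger to the Bellman contraction, and they leave their value critic unweighted to avoid such feedback.

The second is *distribution shift*. An explanation is usually accurate on most of a neighbourhood, and the dynamics may steer into the remaining part.

We therefore ask: *which kinds of explanation of $V^\star$, at what accuracy, make RL tractable when nothing else is assumed?*

### 1.1 Contribution

We study discounted problems on the grid $\mathbb Z_q^d$, with $q$ a power of two, finitely many actions, and a simulator that can be called at any state. The simulator is also available when the policy acts.

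**(i) A critic that selects kernels without amplifying errors.** At each state, our critic searches over all nonnegative, translation-invariant, positive definite kernels of a given coverage. Below the threshold in (ii), an input error $e$ gives an output error $e$ plus additive terms. The critic runs in polynomial time (Theorem 4.3).

**(ii) An exact threshold.** Suppose every state has a kernel explanation of coverage $c$ and error rate $\eta$. For $\eta\le(1-\theta)c/2$, planning takes time polynomial in $1/c$, $1/\theta$ and the problem parameters (Theorem 4.4). The guarantee also holds under observation perturbations that change optimal action values little. At $\eta=c/2$, exponentially many calls can be necessary (Theorem 4.7). The positive result covers state-dependent full Mahalanobis metrics, difference sets of arbitrary shape, and Lipschitz functions of a few unknown dense integer combinations of the features.

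**(iii) Exact Shapley explanations do not suffice.** We construct problems in which $V^\star$ is an affine function of the raw state at every point of $\{\pm1\}^d$. Planning still needs $2^{d^{\Omega(1)}}$ calls with polynomially many actions, and is computationally hard with three (Theorem 4.8).

**(iv) The roles of attribution and of off-manifold queries.** If each kernel uses at most $k$ features, Shapley screening makes the number of calls polynomial in $k$ and logarithmic in $d$ (Theorem 4.6). If calls are restricted to reachable states, exponentially many can be necessary even with perfect explanations (Theorem 4.9).

### 1.2 Related Works

**Local explanations.** LIME weights a neighbourhood by a kernel, and anchors describe it by a rule with a stated precision and coverage (Ribeiro et al., 2016; 2018). Our definition combines the two. The faithfulness and information content of such explanations are studied by Dasgupta et al. (2022), Bhattacharjee and von Luxburg (2024), and Günther et al. (2025). The last of these shows that imperfect anchors can be uninformative about deep trees. Shapley explanations (Lundberg and Lee, 2017) have been developed for kernel models (Chau et al., 2022) and for RL (Beechey et al., 2023). These works do not concern the complexity of planning.

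**Stable approximation.** Averaging with a kernel fixed in advance preserves the Bellman contraction (Gordon, 1995; Ormoneit and Sen, 2002). Xie and Jiang (2021) select among candidate value functions by comparing pairs on a common partition, under a condition on the data and transitions. Pairwise comparison also underlies the bandwidth selection of Goldenshluger and Lepski (2011). Our overlap argument is related to both, but does not enumerate candidates. Golowich et al. (2023) select features efficiently when rewards and transitions are sparse and linear. Mhammedi et al. (2024) use resets under a coverability assumption on the dynamics.

**Linear optimal values.** If $V^\star$ is linear in known features and the number of actions is constant, polynomially many calls suffice (Weisz et al., 2021). With more actions, exponentially many are needed (Weisz et al., 2022), and with few actions the problem is computationally hard (Kane et al., 2022; 2023). Those lower bounds use specially designed features, which fill only a thin subset of the feature space. They leave open the additive case, familiar from factored value functions (Guestrin et al., 2003), in which every combination of feature values is a state that can be queried. Theorem 4.8 settles that case. It borrows their hidden assignment and their use of violated clauses, and replaces their multi-round games by a one-step contraction.

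**Tools.** We use the search for large Fourier coefficients (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993; Akavia et al., 2003) and the Frank–Wolfe method (Frank and Wolfe, 1956). Our relaxation is in the style of Delsarte (1973). Gopalan et al. (2008) combined Fourier search with convex optimization to obtain average-case learning guarantees.

## 2 Preliminaries

### 2.1 Markov Decision Process

The state space is $\mathcal S=\mathbb Z_q^d$, where $q$ is a power of two. Large $q$ describes periodic features at fine resolution, and $q=2$ describes arbitrary bit strings. There are $A$ actions, rewards lie in $[0,1]$, and the discount factor is $\gamma$. Put $H=1/(1-\gamma)$. The optimal value functions $V^\star$ and $Q^\star$ take values in $[0,H]$. For an initial distribution $\rho_0$, let $J(\pi)=\mathbb E_{s\sim\rho_0}V^\pi(s)$.

A simulator call at $(s,a)$ returns an independent sample of the reward and the next state. A planner has *budget* $N$ if it makes at most $N$ calls in training and at most $N$ calls per decision. Calls at decision time are standard in planning (Kearns et al., 2002). They are needed here because a constant $V^\star$ is compatible with any optimal policy.

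Running time counts arithmetic operations and evaluations of cosines. Lower bounds concern the expected loss $J(\pi^\star)-J(\pi)$, and the planner may know $\rho_0$ and the family of MDPs.

### 2.2 Explanations

Write $\mathbb E_u$ for the uniform average over $\mathcal S$. For $\alpha\in\mathcal S$, set
$$\chi_\alpha(u)=e^{2\pi i\langle\alpha,u\rangle/q},\qquad \cos_\alpha=\operatorname{Re}\chi_\alpha,\qquad \widehat f(\alpha)=\mathbb E_uf(u)\overline{\chi_\alpha(u)}.$$

**Shapley explanations.** For $C\subseteq[d]$, let $v_s(C)=\mathbb E_u[V(u)\mid u_C=s_C]$, and let $\phi_i(s)$ be the Shapley values of this game. They explain $V$ *exactly* if
$$v_s(C)=v_s(\emptyset)+\sum_{i\in C}\phi_i(s)\qquad\text{for all $s$ and $C$.}$$
This holds for $V(s)=\mu_0+\sum_i\mu_is_i$ on $\{\pm1\}^d$, with $\phi_i(s)=\mu_is_i$.

**Kernel explanations.** A *kernel* is a function $\kappa:\mathcal S\to[0,1]$ with $\kappa(0)=1$ and $\widehat\kappa\ge0$. The last condition says that $\kappa(s-s')$ is positive definite. The *coverage* of $\kappa$ is $\mathbb E_u\kappa(u)$.

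**Definition 2.1.** A function $V$ is *$(c,\eta,\zeta)$-explainable* if every state $s$ has a kernel $\kappa_s$ of coverage at least $c$ such that
$$\mathbb E_u\big[\kappa_s(u)\,\mathbf 1\{|V(s+u)-V(s)|>\zeta\}\big]\le\eta\,\mathbb E_u\kappa_s(u).$$
We call $\eta$ the error rate and $\zeta$ the tolerance.

The following kernels are all allowed, and different states may use different types.

- *Mahalanobis kernels.* For any matrix $W_s\succ0$, take
$$\kappa_s(u)\propto\sum_{z\in\mathbb Z^d}\exp\big(-\tfrac12(u/q+z)^\top W_s(u/q+z)\big).$$
This periodized form of the RSA2C kernel is positive definite by Poisson summation.
- *Rules.* The indicator of a subgroup is a kernel. For the subgroup $\{u:u_C=0\}$, the definition asks for an anchor of precision $1-\eta$ under the uniform distribution.
- *Perturbation sets.* For any nonempty set $B_s$, the function $|B_s\cap(B_s+u)|/|B_s|$ is a kernel of coverage $|B_s|/|\mathcal S|$. The definition asks that $|V(s+u-u')-V(s)|\le\zeta$ for a $1-\eta$ fraction of the pairs $u,u'\in B_s$.

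## 3 Algorithm Design

### 3.1 The Ideal Critic

Let $M=1/c$ and define
$$\Lambda=\Big\{(\lambda_\alpha)_{\alpha\ne0}:\ \lambda\ge0,\ \sum_\alpha\lambda_\alpha\le M-1\Big\},\qquad w_\lambda=1+\sum_{\alpha\ne0}\lambda_\alpha\cos_\alpha .$$
Call $w_\lambda$ a *window* if it is nonnegative. By Fourier inversion, $\kappa/\mathbb E\kappa$ is a window for every kernel $\kappa$ of coverage at least $c$.

For a function $g$, let $\Pi g(s)$ be the infimum of the levels $\ell$ for which some window $w$ satisfies
$$\mathbb E_u\big[w(u)\mathbf 1\{g(s+u)>\ell\}\big]<c/2.$$
The map $\Pi$ is monotone and commutes with adding constants. It is therefore non-expansive in the supremum norm, although it chooses its kernel from the data.

Positive definiteness forces any two windows to share mass at least $c$ (Lemma A.1). If the true explanation has error rate below $c/2$, no other window can contradict it. Hence $\Pi$ moves $V^\star$ by at most $\zeta$.

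### 3.2 Computing the Critic

The program that defines $\Pi$ has exponentially many variables and constraints. We replace nonnegativity by a penalty. For $b:\mathcal S\to[0,1]$, set
$$\Phi_{b,s}(\lambda)=\mathbb E_u\big[w_\lambda(u)b(s+u)\big]+\mathbb E_u\big[w_\lambda(u)_-\big],\tag{1}$$
where $x_-=\max(-x,0)$.

A *$\tau$-table* of $b$ is a sparse vector $\widetilde b$ with $\max_\alpha|\widetilde b(\alpha)-\widehat b(\alpha)|\le\tau$. The minimum of (1) can be estimated from such a table at every state, with no further access to $b$ (Lemma A.3). Evaluating a critic therefore never calls its predecessor.

> **Algorithm 1: Kernel-Explanation Actor-Critic (KEAC)**
>
> **Input:** coverage $c$, margin $\theta$, accuracy $\varepsilon$, failure probability $\beta$.
>
> **Parameters:** $\Delta=\theta c/4$, $\tau=\Delta/(16M)$, $\delta=\varepsilon/(9H^2)$, $p=\min(\Delta,\delta/H)$, $m=\lceil H^2\delta^{-2}\ln(2A/p)\rceil$, $T=\lceil H\ln(H/\delta)\rceil$. The *levels* are $H$ and the multiples of $\delta$ in $[0,H]$.
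>
> Set $V_0=0$. Given $V_j$, let $Q_j(s,a)$ be the average of $r+\gamma V_j(s')$ over $m$ fresh calls at $(s,a)$.
>
> **For** $j=0,\dots,T-1$:
> 1. Let $Y(s)=\max_aQ_j(s,a)$, evaluated afresh whenever it is needed.
> 2. For each level $\ell$, compute a $\tau$-table of $b_\ell(s)=\Pr(Y(s)>\ell)$.
> 3. Let $V_{j+1}(s)$ be the smallest level $\ell$ whose estimate of $\min_\Lambda\Phi_{b_\ell,s}$ is below $c/2$, or $H$ if there is none.
>
> **Actor:** on observing $s$, play a maximizer of $Q_T(s,\cdot)$.

## 4 Theoretical Guarantees

The upper bounds use two assumptions. All proofs are in Appendix A.

**Assumption 4.1 (Explainability).** $V^\star$ is $(c,\eta,\zeta)$-explainable with $\eta\le(1-\theta)c/2$, where $\theta\in(0,1]$. The planner knows $c$ and $\theta$.

**Assumption 4.2 (State perturbations).** Every state shown to the planner, by the simulator or at deployment, first passes through a fixed unknown map $o:\mathcal S\to\mathcal S$. This map satisfies $|Q^\star(o(s),a)-Q^\star(s,a)|\le\xi$ for all $s$ and $a$.

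The unperturbed case is $o(s)=s$ and $\xi=0$. We first analyze one critic update, then the full algorithm, and then the limits of the result.

### Step 1: Regression without error amplification

A randomized procedure $Y$ is *$(e,p)$-accurate* for $V$ if $\Pr(|Y(s)-V(s)|>e)\le p$ at every state $s$. Separate evaluations use independent randomness. The errors may be biased in any way.

**Theorem 4.3 (Critic update).** Let $V:\mathcal S\to[0,H]$ be $(c,\eta,\zeta)$-explainable with $\eta\le(1-\theta)c/2$. Let $Y$ be $(e,\theta c/4)$-accurate for $V$, and let $\delta,p,\beta\in(0,1)$.

With probability at least $1-\beta$, steps 2 and 3 of Algorithm 1 produce a procedure that is $(e+\zeta+\delta,p)$-accurate for $V$ and never calls $Y$. Construction and evaluation take time polynomial in $d$, $\log q$, $1/c$, $1/\theta$, $H/\delta$ and $\log(1/(p\beta))$. Neither $e$ nor $\zeta$ needs to be known.

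The coefficient of $e$ is exactly one. This resolves the circularity described in the introduction.

### Step 2: Polynomial-time planning

**Theorem 4.4 (Below the threshold).** Let Assumptions 4.1 and 4.2 hold, and let $\varepsilon,\beta\in(0,1)$. With probability at least $1-\beta$, the policy $\pi$ of KEAC satisfies
$$V^\star(s)-V^\pi(s)\le\varepsilon+2H^2(\zeta+2\xi)\qquad\text{for every }s\in\mathcal S.$$
Training and each decision take time polynomial in $d$, $\log q$, $A$, $H$, $1/c$, $1/\theta$, $1/\varepsilon$ and $\log(1/\beta)$. The budget is
$$\widetilde O\!\left(\frac{AH^{10}\,d\log q}{\theta^4c^8\varepsilon^3}\right).$$

No feature has to be irrelevant, as the next example shows.

**Corollary 4.5 (Dense hidden directions).** Suppose $V^\star(s)=g(Us/q)$. Here $U$ is an unknown $k\times d$ integer matrix, and $g$ is an unknown function on $(\mathbb R/\mathbb Z)^k$ that is $L$-Lipschitz in the supremum metric. Given $k$ and $L>0$, and without perturbations, KEAC finds a $2\varepsilon$-optimal policy with probability $1-\beta$ in time
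$$\lceil2LH^2/\varepsilon\rceil^{O(k)}\operatorname{poly}(d,\log q,A,H,1/\varepsilon,\log(1/\beta)).$$

When explanations do use few features, attribution reduces the number of calls.

**Theorem 4.6 (Shapley screening).** In Theorem 4.4, suppose that each $\kappa_s$ depends on at most $k$ coordinates, which may vary with $s$. Given $k$, a variant of KEAC that screens features by Shapley values has the same guarantee. It runs in polynomial time with budget
$$\operatorname{poly}(k,\log q,A,H,1/c,1/\theta,1/\varepsilon)\cdot\log(2d/\beta).$$

### Step 3: Lower bounds

The constant $1/2$ in Assumption 4.1 cannot be improved, and the margin $\theta$ cannot be dropped.

**Theorem 4.7 (At the threshold).** Let $n\ge2$ be a power of two and $c=n^{-2}$. There is a family of deterministic two-action MDPs on $\mathbb Z_2^d$, with $d=n+4\log_2n+1$ and $H=n$, whose optimal values are $(c,c/2,0)$-explainable. Expected loss at most $1/6$ on every member requires budget $\Omega(2^n/n)$.

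Shapley explanations do not ensure tractability even when they have no error.

**Theorem 4.8 (Exact Shapley explanations).** Consider MDPs on $\{\pm1\}^d$ whose optimal value has the form $V^\star(s)=\mu_0+\sum_i\mu_is_i$ at every state.

(a) For every $n\ge4$ there is a family of such MDPs with $d=O(n^6)$, $n$ actions, $H=54n(n+1)$, and common known transitions. Expected loss at most $1/2$ on every member requires a budget $N$ with $N+1\ge2^{n-3}/H^2$.

(b) Unless $\mathsf{NP}=\mathsf{RP}$, no randomized Turing machine attains expected loss at most $1/2$ on all such MDPs with three actions, using time $\operatorname{poly}(d,H)$ for training and for each decision.

Finally, KEAC calls the simulator at states that no policy may ever visit. These are off-manifold queries, and they cannot be avoided.

**Theorem 4.9 (Reachable states do not suffice).** Let $q\ge4$ be a power of two. There is a family of deterministic two-action MDPs on $\mathbb Z_q^{2q-3}$, with $H=q$, whose optimal values are $(q^{-2},0,0)$-explainable. If calls are restricted to states reachable from the initial state, expected loss at most $1/6$ on every member requires budget $\Omega(2^q/q)$.

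## 5 Conclusion

With a generative model on a periodic grid, explainability of the optimal value alone can make planning efficient. Kernel explanations do so when their error rate is less than half their coverage by an inverse-polynomial margin, and they can fail at equality. Additive explanations can fail even when exact. In our positive results, Shapley values serve to shortlist features, while stability comes from the overlap of positive definite kernels.

**Limitations.** Coverage is measured under the uniform distribution, and explanations must exist at every state. The polynomial exponents are large, and we report no experiments. We do not know whether the factor $H^2$ multiplying $\zeta$ is optimal. Our guarantees do not apply to RSA2C itself: by Theorem 4.9, an on-policy method needs further assumptions.

## A Proofs of Theoretical Guarantees

### A.1 Supporting Lemmas

**Lemma A.1 (Overlap).** For every $\lambda\in\Lambda$, window $w'$, state $s$ and function $b:\mathcal S\to[0,1]$,
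$$\Phi_{b,s}(\lambda)+\mathbb E_u\big[w'(u)(1-b(s+u))\big]\ge c.$$

*Proof.* Write $w=w_\lambda$, $w_+=\max(w,0)$ and $b_s=b(s+\cdot)$. Since $\mathbb E[\cos_\alpha\cos_{\alpha'}]\ge0$ for all $\alpha,\alpha'$, we have $\mathbb E[ww']\ge1$. Also $w_+\le M$ and $0\le w'\le M$. Hence
$$1\le\mathbb E[w_+w'b_s]+\mathbb E[w_+w'(1-b_s)]\le M\,\mathbb E[w_+b_s]+M\,\mathbb E[w'(1-b_s)].$$
The claim follows from $w_+b_s\le wb_s+w_-$. ∎

The next lemma is the Kushilevitz–Mansour search. We include its proof because our oracle is random.

**Lemma A.2 (Fourier tables).** Suppose a query at $x$ returns an independent variable in $[-1,1]$ with mean $f(x)$. Let $n_0=d\log_2q$. With probability $1-\beta$, one can compute a $\tau$-table of $f$ with at most $4/\tau^2$ nonzero entries. This takes $O(n_0\tau^{-4}\log(2n_0/(\tau\beta)))$ queries and polynomial time.

*Proof.* Determine $\alpha$ one bit at a time, taking the low-order bits of each coordinate first. The frequencies with a given prefix form a coset $\alpha_0+K$, where $K=\prod_i2^{m_i}\mathbb Z_q$. The annihilator of $K$ is $K^\perp=\prod_i(q/2^{m_i})\mathbb Z_q$. From $\mathbb E_xf(x+u)f(x)=\sum_\alpha|\widehat f(\alpha)|^2\chi_\alpha(u)$ we get
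$$\sum_{\alpha\in\alpha_0+K}|\widehat f(\alpha)|^2=\mathbb E_{x\in\mathcal S,\,u\in K^\perp}\big[f(x+u)f(x)\cos_{\alpha_0}(u)\big].$$
Two queries give a bounded unbiased estimate of this weight, for all cosets at once.

At each of the $n_0$ stages, split the surviving cosets in two and estimate their weights to within $\tau^2/4$ from fresh samples. Keep those whose estimate is at least $\tau^2/2$. If the estimates are accurate, every $\alpha$ with $|\widehat f(\alpha)|>\tau$ survives. By Parseval's identity at most $4/\tau^2$ cosets survive, and we return the zero table if more do.

Finally, estimate each surviving coefficient to within $\tau$, and set the others to zero. Hoeffding's inequality and a union bound give the query count. ∎

**Lemma A.3 (Kernel search).** Let $\Delta\in(0,1)$ and $\tau=\Delta/(16M)$. Given a $\tau$-table of $b:\mathcal S\to[0,1]$ and a state $s$, one can estimate $\min_\Lambda\Phi_{b,s}$ to within $5\Delta/8$ with probability $1-p$. No queries to $b$ are made. The time is polynomial in $d$, $\log q$, $M$, $1/\Delta$, $\log(1/p)$ and the size of the table.

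*Proof.* Put $\sigma=\Delta/8$ and
$$\psi(x)=\begin{cases}0,&x\ge0,\\ x^2/(2\sigma),&-\sigma\le x\le0,\\ -x-\sigma/2,&x\le-\sigma.\end{cases}$$
This function is convex, and $|\psi(x)-x_-|\le\sigma/2$. Its derivative lies in $[-1,0]$ and is $1/\sigma$-Lipschitz.

Let $z_\alpha=\operatorname{Re}(\widetilde b(\alpha)\chi_\alpha(s))$, and define
$$F(\lambda)=z_0+\sum_{\alpha\neq 0}\lambda_\alpha z_\alpha+\mathbb E_u\psi(w_\lambda(u)).$$
Since $\mathbb E_u[b(s+u)\cos_\alpha(u)]=\operatorname{Re}(\widehat b(\alpha)\chi_\alpha(s))$, we have on $\Lambda$
$$|F-\Phi_{b,s}|\le M\tau+\sigma/2=\Delta/8.\tag{2}$$

We minimize $F$ by Frank–Wolfe steps, starting from $\lambda=0$. The vertices of $\Lambda$ are $0$ and the points $(M-1)e_\alpha$. The gradient has entries
$$\partial_\alpha F(\lambda)=z_\alpha+\operatorname{Re}\widehat g(\alpha),\qquad g=\psi'\circ w_\lambda.$$
After $j$ steps $\lambda$ has at most $j$ nonzero entries, so $g$ can be evaluated directly. Compute a $\tau$-table of $g$ by Lemma A.2. The resulting approximate gradient vanishes outside the two tables, so we can list its entries and find its best vertex $v$. For the true gradient, this vertex is within $2M\tau$ of optimal.

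Move to $\lambda+\nu(v-\lambda)$, where $\nu=\Delta^2/(128M^2)$. Let $h_j$ be the excess of $F$ over its minimum after $j$ steps. Convexity, smoothness and $|w_v-w_\lambda|\le2M$ give
$$h_{j+1}\le(1-\nu)h_j+2\nu M\tau+2\nu^2M^2/\sigma=(1-\nu)h_j+\nu\Delta/4.$$
We have $\Phi_{b,s}\ge0$ and $\Phi_{b,s}(0)\le1$, so $h_0\le2$. After $\lceil\nu^{-1}\ln(16/\Delta)\rceil$ steps the excess is at most $3\Delta/8$.

Estimate the final value of $F$ to within $\Delta/8$ by sampling $u$, using $0\le\psi(w_\lambda)\le M$. Together with (2), the total error is at most $5\Delta/8$. Divide the failure probability among the steps. ∎

### A.2 Proof of Theorem 4.3

The indicator $\mathbf 1\{Y(x)>\ell\}$ is an unbiased query to $b_\ell(x)$. By Lemma A.2, all tables are correct with probability $1-\beta$. Condition on this event.

Fix $s$ and let $w'=\kappa_s/\mathbb E\kappa_s$. Call $u$ *good* if $|V(s+u)-V(s)|\le\zeta$. The other points have $w'$-mass at most $\eta$. Since $\Delta=\theta c/4$, we have $\eta+\Delta\le c/2-\Delta$.

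If $\ell\ge V(s)+e+\zeta$, then $b_\ell(s+u)\le\Delta$ for every good $u$. Using $w'$ itself in (1) gives
$$\min_\Lambda\Phi_{b_\ell,s}\le\eta+\Delta\le c/2-\Delta.$$

If $\ell<V(s)-e-\zeta$, then $1-b_\ell(s+u)\le\Delta$ for every good $u$. Lemma A.1 gives
$$\min_\Lambda\Phi_{b_\ell,s}\ge c-(\eta+\Delta)\ge c/2+\Delta.$$

Apply Lemma A.3 at every level, with total failure probability $p$. All levels of the first kind are then accepted, and all of the second kind are rejected. Consecutive levels differ by at most $\delta$, and $V(s)\in[0,H]$. The output therefore lies in $[V(s)-e-\zeta,\ V(s)+e+\zeta+\delta]$. ∎

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

Every critic takes values in $[0,H]$. Suppose that $V_j$ is $(e_j,p)$-accurate for $V^\star$, which holds for $j=0$ with $e_0=H$. Since $pH\le\delta$, Assumption 4.2 gives
$$|\mathbb EV_j(o(s'))-V^\star(s')|\le e_j+\delta+\xi\qquad\text{for every }s'.$$
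The terms averaged in $Q_j(s,a)$ are independent and lie in $[0,H]$. By Hoeffding's inequality, at each $s$ we have with probability at least $1-p$
$$\max_a|Q_j(s,a)-Q^\star(s,a)|\le\gamma e_j+\xi+2\delta.\tag{3}$$
Thus $Y$ is $(\gamma e_j+\xi+2\delta,\Delta)$-accurate. Theorem 4.3, with failure probability $\beta/T$, shows that $V_{j+1}$ is $(e_{j+1},p)$-accurate for
$$e_{j+1}=\gamma e_j+\zeta+\xi+3\delta.$$
With probability $1-\beta$ all $T$ updates succeed. Condition on the resulting tables.

For $j=T$, the right side of (3) is at most
$$\gamma^{T+1}H+H(\zeta+\xi+3\delta)\le H(\zeta+\xi+4\delta).$$
At the true state $s$ the actor uses $Q_T(o(s),\cdot)$, which adds an error of at most $\xi$. Hence
$$V^\star(s)-\mathbb E_{a\sim\pi(s)}Q^\star(s,a)\le2H(\zeta+2\xi+4\delta)+pH.$$
Summing this along a discounted trajectory gives
$$V^\star-V^\pi\le2H^2(\zeta+2\xi)+9H^2\delta,$$
and $9H^2\delta=\varepsilon$.

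There are $\widetilde O(H)$ updates, each with $O(H^3/\varepsilon)$ levels. A table needs $\widetilde O(d\log q/\tau^4)$ evaluations of $Y$, where $\tau=\theta c^2/64$. An evaluation of $Y$ uses $Am=\widetilde O(AH^6/\varepsilon^2)$ simulator calls and as many evaluations of $V_j$. Multiplying gives the budget. An evaluation of $V_j$ uses only its own tables, so the total time is polynomial. ∎

For the corollary, take $\zeta=\varepsilon/(2H^2)$ and divide $(\mathbb R/\mathbb Z)^k$ into $\lceil L/\zeta\rceil^k$ equal cubes. Under $u\mapsto Uu/q$, some cube has a preimage $B$ of density at least $c=\lceil L/\zeta\rceil^{-k}$. For $u,u'\in B$, the point $U(u-u')/q$ is within $\zeta/L$ of zero. The perturbation-set kernel of $B$ therefore shows that $V^\star$ is $(c,0,\zeta)$-explainable. Apply Theorem 4.4 with $\theta=1$. ∎

### A.4 Proof of Theorem 4.6

Let $|\alpha|$ be the number of nonzero coordinates of $\alpha$. Each $\widehat\kappa_s$ is supported on $|\alpha|\le k$, so we restrict $\Lambda$ to those frequencies. The preceding proofs remain valid. They now need the table of each $b=b_\ell$ to be accurate only for $|\alpha|\le k$.

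Consider the game $v(C)=\sum_{\operatorname{supp}\alpha\subseteq C}|\widehat b(\alpha)|^2$. Its Shapley values are the Shapley effects (A. Owen, 2014):
$$\mathrm{Sh}_i=\sum_{\alpha:\alpha_i\ne0}\frac{|\widehat b(\alpha)|^2}{|\alpha|},\qquad\sum_i\mathrm{Sh}_i\le1.$$

We estimate all of them from the same samples, using the multilinear extension (G. Owen, 1972). Put $\iota=\tau^2/(16k)$ and draw $\rho$ uniformly from $[\iota,1-\iota]$. Include each coordinate in $C$ independently with probability $\rho$. Draw uniform states $x,x'$ that agree on $C$ and are independent elsewhere. Let $Z$ be the product of independent queries to $b(x)$ and $b(x')$, so that $\mathbb E[Z\mid C,\rho]=v(C)$. Define
$$X_i=(1-2\iota)\,Z\,\frac{\mathbf 1\{i\in C\}-\rho}{\rho(1-\rho)}.$$
Then $|X_i|\le1/\iota$ and
$$\mathbb EX_i=\int_\iota^{1-\iota}\sum_{\alpha:\alpha_i\ne0}\rho^{|\alpha|-1}|\widehat b(\alpha)|^2\,d\rho.$$
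The integrand lies in $[0,1]$, so this mean is within $2\iota$ of $\mathrm{Sh}_i$. Thus $O(\iota^{-4}\log(2d/\beta'))$ samples estimate every $\mathrm{Sh}_i$ to within $\tau^2/(4k)$, with probability $1-\beta'$.

Let $I$ be the set of coordinates whose estimate is at least $\tau^2/(2k)$. Since the Shapley values sum to at most one, $|I|\le4k/\tau^2$; return the zero table if this fails. If $|\alpha|\le k$ and $|\widehat b(\alpha)|>\tau$, then every $i\in\operatorname{supp}\alpha$ has $\mathrm{Sh}_i>\tau^2/k$, and so lies in $I$.

Apply Lemma A.2 on $\mathbb Z_q^I$ to the average of $b$ over the other coordinates. This average is queried by drawing those coordinates at random. The resulting table is accurate for all $|\alpha|\le k$, and its query cost does not depend on $d$. Divide $\beta$ among the tables. ∎

### A.5 Proof of Theorem 4.7

**States.** Let $l=\log_2n$, and identify $h\in\{0,\dots,n-1\}$ with its bits $h_1,\dots,h_l$. A state consists of

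- an $l$-bit address;
- flags $f_{j,0},f_{j,1}$ for $j\in[l]$;
- a string $z\in\{0,1\}^l$;
- a payload $(x,y)\in\{0,1\}\times\{0,1\}^n$, where $y=(y_0,\dots,y_{n-1})$.

Define the subcubes
$$R_h=\{\text{address}=h,\ f_{j,h_j}=1\ \forall j\},\qquad C_h=\{z=0,\ f_{j,1-h_j}=0\ \forall j\}.$$
Each has density $2^{-2l}=c$. They constrain disjoint coordinates, so $Z_h=R_h\cap C_h$ has relative density $c$ in both. The sets $R_h$ are pairwise disjoint. If $h'\ne h$, then $R_{h'}\cap C_h=\emptyset$, because $h'_j=1-h_j$ for some $j$.

**Dynamics.** Fix a secret $\omega\in\{0,1\}^n$. Put $\gamma=1-1/n$ and $v_h=\gamma^{n-1-h}$. The all-zero state lies in no $R_h$ and serves as a sink.

At a state of $Z_h$ with $x=0$, action $a\in\{0,1\}$ overwrites $y_h$ by $a$. If $h<n-1$, the reward is zero and the next state lies in $Z_{h+1}$, with the new payload and fixed other coordinates. If $h=n-1$, the reward is $\mathbf 1\{y=\omega\}$ for the new $y$, and the next state is the sink.

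Every other state moves to the sink. Its reward is $v_h$ if it lies in $R_h\setminus C_h$. The reward is also $v_h$ if it lies in $Z_h$ with $x=1$ and $y\ge2^{n-h}$, reading $y$ as an integer. Otherwise the reward is zero.

**Explanations.** In $Z_h$, the value is $v_h$ for the $2^{n-h}$ payloads with $x=0$ and $y_{<h}=\omega_{<h}$. It is also $v_h$ for $2^n-2^{n-h}$ payloads with $x=1$. Thus exactly half of $Z_h$ has value $v_h$, and the other half has value zero.

Explain a state of value $v_h$ by $R_h$, and a state of value zero in $Z_h$ by $C_h$. Both error rates equal $c/2$. Every remaining state lies outside $\bigcup_hR_h$. Its address and one zero flag certify this, which gives a rule with no errors and coverage $2^{-l-1}\ge c$.

**Lower bound.** Start in $Z_0$ with $x=0$, so the optimal return is $v_0\ge1/e$. A call reveals at most whether one string equals $\omega$. The planner makes at most $(n+1)N$ calls before its action string is complete. For uniform $\omega$, it therefore plays $\omega$ with probability at most $((n+1)N+1)2^{-n}$. Loss at most $1/6$ requires this probability to exceed $1/2$. ∎

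### A.6 Proof of Theorem 4.8

Let $D=n(n+1)/2$. For $\omega\in\{\pm1\}^n$, put
$$\varphi(\omega)=\big((\omega_i)_i,\ (\omega_i\omega_j)_{i<j}\big)\in\mathbb R^D.$$
Pair indices are unordered. A *penalty* is a vector $v=\sigma e_i+\sigma'e_j+\sigma\sigma'e_{ij}$ with $i\ne j$ and $\sigma,\sigma'\in\{\pm1\}$. It satisfies $\|v\|_2^2=3$ and
$$P_v(\omega):=1+\langle v,\varphi(\omega)\rangle=(1+\sigma\omega_i)(1+\sigma'\omega_j)\in\{0,4\}.$$

**A one-step contraction.** To each $y\in\mathbb R^D$ we attach a list of at most $n$ penalties, each satisfying
$$\langle y,v\rangle\ge\|y\|_\infty/3.\tag{4}$$
We use the convention $\operatorname{sign}(0)=1$.

*Case 1: some single index $j$ has $|y_j|\ge\|y\|_\infty/3$.* Take the first such $j$. Set $\sigma_j=\operatorname{sign}(y_j)$, and $\sigma_i=\operatorname{sign}(y_i+\sigma_jy_{ij})$ for $i\ne j$. The list consists of
$$\sigma_je_j+\sigma_ie_i+\sigma_i\sigma_je_{ij},\qquad i\ne j.$$
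The inner product with $y$ is $|y_j|+|y_i+\sigma_jy_{ij}|$, so (4) holds. Define the *exceptional point* $\widehat\omega(y)=(\sigma_1,\dots,\sigma_n)$. At this point all the $P_v$ equal $4$. At every other point at least one of them vanishes.

*Case 2: there is no such index.* Then $|y_{ij}|=\|y\|_\infty$ for some pair; take the first. With $\sigma=\operatorname{sign}(y_{ij})$, the list consists of the two vectors $\pm(e_i+\sigma e_j)+\sigma e_{ij}$. Both satisfy (4), since $|y_i|,|y_j|<\|y\|_\infty/3$. At every $\omega$, one of the two $P_v$ vanishes. There is no exceptional point.

Put $t(y)=\|y\|_\infty/9$ and $H=108D$. By (4), every listed penalty satisfies
$$\|y-t(y)v\|_2^2\le\|y\|_2^2-\frac{\|y\|_\infty^2}{27}\le\Big(1-\frac1{27D}\Big)\|y\|_2^2.$$
Consequently
$$\|y-t(y)v\|_2\le(1-2/H)\|y\|_2.\tag{5}$$

**Passing to the cube.** For independent standard Gaussian vectors $g_1,\dots,g_d\in\mathbb R^D$, Plan and Vershynin (2014, Lemma 2.1) give
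$$\mathbb E\sup_{\|y\|_2=1}\Big|\frac1d\sum_i|\langle g_i,y\rangle|-\sqrt{2/\pi}\Big|\le4\sqrt{D/d}.$$
Take $d=\lceil CDH^2\rceil=O(n^6)$, with $C$ a large absolute constant. By Markov's inequality, scaling and rounding these vectors gives, with probability at least $1/2$, a rational $D\times d$ matrix $G$ such that
$$\|y\|_2\le\|G^\top y\|_1\le(1+1/H)\|y\|_2\qquad\text{for all }y.$$
The middle term is the support function of $G[-1,1]^d$. This set therefore contains the unit ball and lies in the ball of radius $1+1/H$. In particular, each point of the unit ball equals $\mathbb E[Gs']$ for some product distribution of $s'$ on $\{\pm1\}^d$.

**The MDP.** Let $\gamma=1-1/H$. At a state $s$, write $y=Gs$ and $t=t(y)$. Repeat entries of the list of $y$ to obtain $v_1,\dots,v_n$, one for each action. By (5),
$$\frac{\|y-tv_a\|_2}{\gamma}\le\frac{(1-2/H)(1+1/H)}{1-1/H}\le1.$$
We can therefore let action $a$ draw $s'$ from a product distribution with $\mathbb E[Gs']=(y-tv_a)/\gamma$. These transitions involve no secret.

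For a secret $\omega$, define the reward
$$r_\omega(s)=\tfrac14-t+4t\,\mathbf 1\{\widehat\omega(y)=\omega\},$$
where the indicator is zero in Case 2. The reward lies in $[0,1]$ because $t\le1/4$.

Let $V(s)=H/4+\langle Gs,\varphi(\omega)\rangle$. Since $1+\gamma H=H$,
$$r_\omega(s)+\gamma\,\mathbb EV(s')=V(s)-tP_{v_a}(\omega)+4t\,\mathbf 1\{\widehat\omega(y)=\omega\}.\tag{6}$$
By the properties of the lists, the maximum of (6) over $a$ equals $V(s)$ at every state. Hence $V^\star=V$, which is affine in $s$.

**Part (a).** Choose $\rho_0$ with $\mathbb E[Gs]=e_1$, and draw $\omega$ uniformly subject to $\omega_1=1$. The optimal return is $H/4+1$.

Couple the planner's run with a run in the MDP whose reward is $1/4-t$ everywhere. The second run is independent of $\omega$. The two runs agree until a state with exceptional point $\omega$ is queried or visited.

Through time $j$, at most $(j+2)(N+1)$ states are queried or visited, and each has at most one exceptional point. The probability of meeting $\omega$ by that time is thus at most $(j+2)(N+1)2^{1-n}$. Before then, all rewards are at most $1/4$. The expected return is therefore at most
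$$\frac H4+(N+1)2^{1-n}\sum_{j\ge0}(j+2)\gamma^j\le\frac H4+4H^2(N+1)2^{-n}.$$
Loss at most $1/2$ forces $N+1\ge2^{n-3}/H^2$.

**Part (b).** Let $\Psi$ be a 3-CNF formula on $n\ge4$ variables with exactly one satisfying assignment $\omega$. We shorten the lists in Case 1 as follows.

- If $\widehat\omega(y)$ satisfies $\Psi$, keep any three penalties.
- Otherwise, take a clause that $\widehat\omega(y)$ violates. Keep the penalties indexed by its variables other than $j$, and pad to three from the original list.

In the second situation, $\omega$ differs from $\widehat\omega(y)$ at a variable of the clause. If that variable is $j$, all penalties vanish at $\omega$. If it is $i\ne j$, the retained penalty indexed by $i$ vanishes. Pad the lists in Case 2 by repetition. Equation (6) then gives the same affine $V^\star$, now with three actions.

This MDP can be simulated in expected polynomial time from $\Psi$ and $G$, without knowing $\omega$. The reward tests whether $\widehat\omega(y)$ satisfies $\Psi$. The transition probabilities are found by linear programming.

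Run the supposed planner with $\mathbb E_{\rho_0}[Gs]=e_1$, and again with $-e_1$. For one of these the optimal return is $H/4+1$, so the planner's expected return is at least $H/4+1/2$. Rewards exceed $1/4$ only at states with exceptional point $\omega$. Therefore
$$\sum_{j\ge0}\gamma^j\Pr\big(\widehat\omega(Gs_j)=\omega\big)\ge\tfrac12.$$
Stopping at an independent geometric time with parameter $1/H$ finds $\omega$ with probability at least $1/(2H)$.

By Valiant and Vazirani (1986), a randomized polynomial-time algorithm that finds unique satisfying assignments with inverse-polynomial probability implies $\mathsf{NP}=\mathsf{RP}$. ∎

### A.7 Proof of Theorem 4.9

Let $n=q-2$ and $\gamma=1-1/q$. A state is $(h,x)\in\mathbb Z_q\times\mathbb Z_q^{2n}$, where $x$ has coordinates $x_{j,a}$ for $0\le j<n$ and $a\in\{0,1\}$. For a secret $\omega\in\{0,1\}^n$, put $\alpha_{j,a}=\mathbf 1\{a\ne\omega_j\}$.

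For $h<n$, action $a$ increments both $x_{h,a}$ and $h$, with no reward. At $h=n$, the reward is $\mathbf 1\{\langle\alpha,x\rangle=0\bmod q\}$ and $h$ is incremented. States with $h=n+1$ are absorbing and have no reward.

The pair $(h,\langle\alpha,x\rangle)$ determines the reward. Together with the action, it also determines its own next value. So $V^\star$ depends only on this pair, and is constant on the cosets of a subgroup of index at most $q^2$. Hence it is $(q^{-2},0,0)$-explainable.

Start at $(0,0)$. The reachable states with $h=n$ correspond to action strings. At such a state, $\langle\alpha,x\rangle$ counts the disagreements with $\omega$, and this count is less than $q$. Thus only the string $\omega$ is rewarded, and the optimal return is $\gamma^n\ge1/e$. Each permitted call tests at most one string. As in Section A.5, loss at most $1/6$ requires $(n+1)N+1>2^{n-1}$. ∎
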